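# The VC Dimension of Gaussian Radial Basis Function Networks on Boolean and Integer Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt (2002) gave the lower bound $(W/12)\log(k/8)$ on the Vapnik-Chervonenkis (VC) dimension of Gaussian radial basis function networks with $n$ real inputs, $k$ hidden nodes, and $W$ parameters. He asked what happens for Boolean inputs. We prove that Boolean inputs give VC dimension at least $(\frac12-o(1))W\log\min\{k,\,n\log k\}$ whenever $k\le 2^{(1-\varepsilon)n}$. For $k\ge n$ we prove a matching upper bound, so that the VC dimension is
$$\left(\tfrac12+o(1)\right)W\log(n\log k).$$
No restriction is placed on centers, widths, or output weights. In particular, a lower bound of order $W\log k$ holds on the Boolean cube exactly when $k$ is polynomially bounded in $n$. The results extend to inputs from $\{0,\dots,D\}^n$, with $nD^2$ in place of $n$ inside the logarithm.

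## 1 Introduction

The VC dimension of a neural network governs the number of examples needed to learn with it. For networks of threshold units its order of growth is well understood. Less is known when the hidden nodes compute smooth functions. We consider the standard radial basis function (RBF) network, which has $n$ inputs, one hidden layer of $k$ Gaussian neurons, and $W=k(n+2)+1$ parameters.

Answering a question of Anthony and Holden (1994), Schmitt (2002) gave the superlinear lower bound $(W/12)\log(k/8)$ for real inputs and $k\le2^{(n+2)/2}$.[^1] Later, Csikós et al. (2019) showed that unions of $k$ halfspaces have VC dimension $\Omega(nk\log k)$ for all $n\ge4$. Gaussian networks can imitate such unions on finite sets, so this gives $\Omega(W\log k)$ without a restriction on $k$. Anthony (2026) draws a similar consequence for nearest-neighbor rules. The standard upper bound for real inputs is $O(W^2k^2)$ (Karpinski and Macintyre, 1997).

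These lower bounds place their inputs very precisely. Schmitt uses points in spherically general position, and Csikós et al. use coordinates that grow geometrically. Schmitt therefore closes by asking what happens for restricted inputs, in particular Boolean vectors. For integer inputs of size at most $D$, Bartlett and Williamson (1996) give the upper bound $O(W\log(WD))$. On the Boolean cube a Gaussian network is a tensor of rank at most $k+1$. The theorem of Warren (1968), applied as by Khavari and Rabusseau (2021), then yields $O(W\log n)$. We know of no published superlinear lower bound for Gaussian networks on Boolean inputs.

Let $V_D(n,k)$ denote the VC dimension on $\{0,\dots,D\}^n$. Our main result is the following. Fix $\varepsilon>0$, and let $n,k\to\infty$ with $k\le2^{(1-\varepsilon)n}$ and $\log D\le n^{1/6}$. Then
$$\left(\tfrac12-o(1)\right)W\log\min\{k,\;nD^2\log k\}\;\le\;V_D(n,k)\;\le\;\left(\tfrac12+o(1)\right)W\log(nD^2\log k).\tag{1}$$
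For $k\le n$, Boolean inputs thus give Schmitt's bound with the asymptotic constant $1/2$ in place of $1/12$. For larger polynomial $k$, integer inputs of size $\lceil\sqrt{k/n}\,\rceil$ do the same. For $k\ge nD^2$ the two sides of (1) agree, which determines the VC dimension together with its leading constant. The gap for unrestricted real inputs is not closed here.

Section 2 contains the definitions. Section 3 proves the lower bound by two constructions, the first of which suffices for networks of polynomial size. Section 4 proves the upper bound and derives the exact asymptotics. Section 5 lists open questions. An appendix supplies the bound on sign patterns used in Section 4.

[^1]: We do not use Schmitt's passage from center-surround to Gaussian neurons (his Theorem 11). As written, it needs $\exp(-(\|x-c\|^2-r^2)/\sigma^2)$ to vanish as $\sigma\to0$ at points off the sphere $\|x-c\|=r$, and this fails inside the sphere. The order $\Omega(W\log k)$ is confirmed by the result cited next.

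## 2 Definitions

### 2.1 Networks and VC Dimension

A *Gaussian RBF network* with $n$ inputs and $k$ hidden nodes computes
$$f(x)=w_0+\sum_{i=1}^k w_i\exp\left(-\frac{\|x-c_i\|^2}{\sigma_i^2}\right),$$
where $w_i\in\mathbb R$, $c_i\in\mathbb R^n$, and $\sigma_i>0$ are adjustable. A finite set $S$ is *shattered* if each of its subsets equals $\{x\in S:f(x)\ge0\}$ for some choice of parameters.

**Definition 1.** For an integer $D\ge1$, let $V_D(n,k)$ be the largest cardinality of a shattered subset of $\{0,\dots,D\}^n$. Let $V_{\mathbb R}(n,k)$ be the corresponding number for $\mathbb R^n$.

The *pseudo dimension* is defined in the same way, with pairs $(x,y)$, $y\in\mathbb R$, and the condition $f(x)\ge y$. It is at least the VC dimension.

### 2.2 Test Systems

In the constructions we describe a hidden node by a state, and an input vector by a test applied to states.

**Definition 2.** A *test system* consists of a set $\Omega$ of *states* and functions $\Phi_1,\dots,\Phi_m:\Omega\to\mathbb R$, called *tests*. A state $\omega$ *passes* $\Phi_i$ if $\Phi_i(\omega)\le0$.

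1. The system is *$K$-shatterable* if, for every labeling of the tests by 0 and 1, there are $K$ states such that the tests passed by at least one of them are exactly those labeled 1.
2. It is *$(d,h)$-representable* if there are functions $F_1,\dots,F_d:\Omega\to\mathbb R$, called *generators*, such that each test equals $\sum_jx_jF_j$ for some $x\in\{0,\dots,D\}^d$ with at most $h$ nonzero entries.

### 2.3 Further Notation

We write $[s]=\{1,\dots,s\}$, and $\mathbf 1$ for the all-ones vector. The symbol $\log$ denotes the binary logarithm. The number $\varepsilon>0$ is fixed throughout. Unless stated otherwise, asymptotic statements refer to $\min\{n,k\}\to\infty$ and are uniform over the stated ranges. Their constants may depend on $\varepsilon$ and on other quantities declared to be fixed.

## 3 Superlinear Lower Bounds for Discrete Inputs

Two features of our constructions come from earlier work. As in Schmitt (2002), each hidden node carries a bit string whose bits are read through separate input coordinates. As in Csikós et al. (2019), the same nodes are used in many blocks of coordinates. What has to be added is a way of doing this with small integers, while wasting almost no coordinates and almost no nodes.

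### 3.1 Combinatorial Preliminaries

We first turn test systems into networks.

**Proposition 1.** *Suppose a system of $m$ tests is $K$-shatterable and $(d,h)$-representable, and let $n\ge d+h$. Then $V_D(n,gK)\ge gm$ for every positive integer $g\le2^n/\sum_{i\le2h}\binom ni$. In particular, if $h=o(n)$, $K=o(k)$, and $k\le2^{(1-\varepsilon)n}$, then*
$$V_D(n,k)\ge(1-o(1))\,\frac{km}{K}.$$

*Proof.* Represent each test by its coefficient vector $x$, and each state $\omega$ by the halfspace $\{x:\sum_jx_jF_j(\omega)\le0\}$. This gives a set $S$ of $m$ vectors shattered by unions of $K$ halfspaces. Append $n-d$ coordinates, ignored by these halfspaces, so that every vector of $S$ lies in $\{0,\dots,D\}^n$ and has coordinate sum exactly $Dh$. The entries of $x$ sum to at most $Dh$, so this can be done using only the first $h$ new coordinates.

Greedily choose $g$ words $\gamma\in\{0,1\}^n$ with pairwise Hamming distances greater than $2h$. Let $r_\gamma$ be the affine involution that replaces $x_j$ by $D-x_j$ whenever $\gamma_j=1$. If $x\in S$ and $\gamma\ne\gamma'$, the map $r_\gamma r_{\gamma'}$ reflects at least $2h+1$ coordinates. Hence
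$$\mathbf 1\cdot r_\gamma r_{\gamma'}x\;\ge\;D(2h+1)-Dh\;>\;Dh.$$
So the sets $r_\gamma S$ are disjoint. For an affine function $\ell$ and large $\lambda$, the halfspace
$$\{x:\ell(r_\gamma x)+\lambda(\mathbf 1\cdot r_\gamma x-Dh)\le0\}$$
cuts $r_\gamma S$ as $\{\ell\le0\}$ cuts $S$, and it misses all other copies. Therefore $S'=\bigcup_\gamma r_\gamma S$ is shattered by unions of $gK$ halfspaces.

On the finite set $S'$, each halfspace agrees with a closed ball. Given balls with centers $c_i$ and radii $b_i$, consider the network
$$-1+\sum_i\exp\left(\frac{b_i^2-\|x-c_i\|^2}{\sigma^2}\right).$$
It is nonnegative on the union of the balls. For small $\sigma$ it is negative on the rest of $S'$. This proves the first assertion.

For the second, take $g=\lfloor k/K\rfloor$ and note that $\sum_{i\le2h}\binom ni=2^{o(n)}$. $\square$

Next we show that coefficients much larger than $D$ can be obtained with few additional generators. The idea is that of codes with many disjoint recovery sets for each symbol, as used in majority-logic decoding and private information retrieval (see Fazeli et al., 2015).

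**Proposition 2.** *Let $E_1,\dots,E_B$ be real functions on a set $\Omega$, and let $1\le\rho\le\sqrt B$ be an integer. There is a list of at most $B+2\rho\sqrt B$ generators with the following property. For every $b\in[B]$ and every integer $0\le t\le D\rho$, the function $tE_b$ is a combination of at most $2\rho\sqrt B$ of them with coefficients in $\{0,\dots,D\}$.*

*Proof.* Choose a prime $p$ with $\sqrt B\le p\le2\sqrt B$ and identify $[B]$ with a subset of $\mathbb F_p^2$. The generators are the $B$ functions $-E_b$ and the $\rho p$ sums $G_\ell=\sum_{b\in\ell}E_b$, where $\ell$ runs over the lines with slopes $0,\dots,\rho-1$. Each of the $\rho$ such lines through $b$ gives an expression
$$E_b=G_\ell+\sum_{b'\in\ell\setminus\{b\}}(-E_{b'})$$
with at most $p$ generators. No generator occurs in two of these expressions, because the lines meet only in $b$. Write $t$ as a sum of $\rho$ numbers from $\{0,\dots,D\}$, multiply the expressions by these numbers, and add. $\square$

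Finally, we need one random string to be useful in many blocks, whatever labels these blocks demand. We use the polynomial designs of Nisan and Wigderson (1994) and a second moment argument.

**Proposition 3.** *Let $H$ be a positive integer and $P$ a prime. Put*
$$q=\lfloor\log(H/P^2)\rfloor,\qquad\Delta=6qH/P,$$
*and suppose $1\le q\le P$. There are $q$-element sets $J(u)\subseteq[qP]$, for $u\in[H]$, with the following property.*

*Let $U\subseteq[H]$, and let $y_u\in\{0,1\}^{J(u)}$ be arbitrary strings for $u\in U$. Draw $z\in\{0,1\}^{qP}$ uniformly, and say that $u\in U$ fits if $z$ agrees with $y_u$ on $J(u)$. If some index fits, select one of the fitting indices uniformly. Then every $u\in U$ is selected with probability at least $1/(|U|+\Delta)$.*

*Proof.* Let $P^t\le H<P^{t+1}$. Assign to each $u\in[H]$ a polynomial $p_u$ of degree less than $t$ over $\mathbb F_P$, using no polynomial more than $2H/P^t$ times. Identify $[qP]$ with $[q]\times\mathbb F_P$ and put $J(u)=\{(a,p_u(a)):a\in[q]\}$.

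The number $2^{|J(u)\cap J(u')|}-1$ counts the nonempty sets $A\subseteq[q]$ on which $p_u$ and $p_{u'}$ agree. For a given $A$, the fraction of polynomials agreeing with $p_u$ on $A$ is $P^{-\min\{|A|,t\}}$. Since $q\le P$ and $2^q<P^{t-1}$,
$$\sum_{u'\in[H]}\left(2^{|J(u)\cap J(u')|}-1\right)\le2H\left(\Big(1+\frac1P\Big)^q-1+\frac{2^q}{P^t}\right)\le\frac{2H(2q+1)}P\le\Delta.$$
Let $Z$ be the number of fitting indices. Then
$$\mathbb E[Z\mid u\text{ fits}]\le\sum_{u'\in U}2^{-q+|J(u)\cap J(u')|}\le2^{-q}(|U|+\Delta).$$
The probability of selecting $u$ is $2^{-q}\,\mathbb E[1/Z\mid u\text{ fits}]$. Jensen's inequality completes the proof. $\square$

### 3.2 Networks of Moderate Size

**Theorem 4.** *If $k\le2^{(1-\varepsilon)n}$ and $\log D\le n^{1/6}$, then*
$$V_D(n,k)\ge\left(\tfrac12-o(1)\right)W\log\min\{k,\,nD^2\}.$$

*Proof.* The plan is to form almost $n/2$ planar blocks, each containing $H$ lattice directions with $q$ tests per direction. In every block, a state points in a direction whose labels agree with its bit string. A coupon collector argument shows that slightly more than $H$ states serve all directions in all blocks.

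Fix $0<\eta<1/2$ and put
$$B=\lfloor(\tfrac12-\eta)n\rfloor,\qquad\rho=\left\lfloor\frac{\sqrt n}{\log n}\right\rfloor,\qquad R=D\rho,$$
$$H=\left\lfloor\min\left\{\frac{R^2}3,\frac k{\log k}\right\}\right\rfloor,\qquad K=H+\left\lceil\frac H{\log H}\right\rceil.$$
Then $H\to\infty$ and $K=o(k)$. Apply Proposition 3 with a prime $P$ between $\log^4H$ and $2\log^4H$. We have
$$q=(1-o(1))\log\min\{k,nD^2\},\qquad1\le\Delta\le6H/\log^3H.$$

At least $R^2(1-\sum_{j\ge2}j^{-2})\ge R^2/3$ vectors in $[R]^2$ have coprime entries. Choose $H$ of them, $v_1,\dots,v_H$. No two are parallel.

Divide the blocks $b\in[B]$ into $\lceil B/H\rceil$ groups of at most $H$ blocks. A state consists of a string in $\{0,1\}^{qP}$ for each group and a vector
$$c_b\in\{0\}\cup\{v_u/\|v_u\|:u\in[H]\}$$
for each block. For $b\in[B]$, $u\in[H]$, and $e\in J(u)$ define the test
$$\Phi_{b,u,e}=\big\lfloor16R^4\|v_u\|\big\rfloor-16R^4\,v_u\cdot c_b+2(1-z(e)),\tag{2}$$
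where $z$ is the string of the group containing $b$. There are $m=BHq$ tests.

**Claim (i).** *A state passes $\Phi_{b,u,e}$ if and only if $c_b=v_u/\|v_u\|$ and $z(e)=1$.*

If $c_b=v_u/\|v_u\|$, the first two terms of (2) sum to a number in $(-1,0]$, so $z(e)$ decides the outcome. If $c_b=0$, the test is positive. Otherwise $c_b$ points along some $v_{u'}$ with $u'\ne u$. Since $|\det(v_u,v_{u'})|\ge1$, the angle $\alpha$ between these vectors satisfies $\sin\alpha\ge1/(2R^2)$. Thus
$$\|v_u\|-v_u\cdot c_b\ge1-\cos\alpha\ge\tfrac12\sin^2\alpha\ge\frac1{8R^4},$$
and the first two terms of (2) sum to more than 1.

**Claim (ii).** *The system is $(d,h)$-representable with $d=2B+o(n)$ and $h=o(n)$.*

For $i=1,2$, apply Proposition 2 to the $B$ functions $-16R^4c_{b,i}$. This represents the middle term of (2) using $2B+O(n/\log n)$ generators, of which each test needs $O(n/\log n)$. The first term is a sum of distinct members of a list of $O(\log R)$ constant functions $1,2,4,\dots$. The functions $2(1-z(e))$ contribute
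$$\lceil B/H\rceil\,qP=O\big((n/H+1)\log^5H\big)$$
further generators. The last two counts are $o(n)$, because $H\to\infty$ and $\log H\le2\log R=O(n^{1/6})$.

**Claim (iii).** *The system is $K$-shatterable.*

Fix a labeling. Different groups involve different components of a state, so it is enough to treat one group. Draw its strings independently and uniformly, one state after another.

In each block $b$, keep the set $U$ of indices not yet served, starting with $U=[H]$. Let $y_u$ be the string of labels of the tests $\Phi_{b,u,e}$, $e\in J(u)$. If some $u\in U$ fits the current string, set $c_b=v_u/\|v_u\|$ for one such $u$ and remove it from $U$. Otherwise set $c_b=0$, and call the step a *miss* if $U\ne\emptyset$.

Imagine the process continued until $U$ is empty. While $|U|=r$, Proposition 3 bounds the probability of a miss by $\Delta/(r+\Delta)$. Given the history up to the moment $|U|$ becomes $r$, the number $X_r$ of misses at this size is geometric. With $\theta=1+1/(2\Delta)$, the conditional expectation of $\theta^{X_r}$ is therefore at most
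$$\frac{r}{r+\Delta-\theta\Delta}=\frac r{r-1/2}.$$
The product of these numbers over $r\in[H]$ is at most $2H$. Since $\ln\theta\ge1/(4\Delta)$, Markov's inequality gives
$$\Pr\Big[\sum_rX_r>K-H\Big]\le2H\exp\left(-\frac{\log^2H}{24}\right)<\frac1H$$
for large $H$. So with positive probability the first $K$ states serve every index in every block of the group, each exactly once. By Claim (i), they pass exactly the tests labeled 1. This proves Claim (iii).

For large $n$ we have $d+h\le n$, and Proposition 1 yields
$$V_D(n,k)\ge(1-o(1))\,kBq=\left(\tfrac12-\eta-o(1)\right)W\log\min\{k,nD^2\}.$$
As $\eta$ was arbitrary, the theorem follows. $\square$

### 3.3 Large Networks

When $\log k$ is a power of $n$, the factor $\log k$ inside the logarithm in (1) affects the leading constant. To gain it, we also store information in the order of the coordinates within a block. The underlying geometry is the triangulation of a cube by the orderings of its coordinates (Freudenthal, 1942). In a related spirit, Castillo and Ferroni (2026) use permutohedra to construct 0/1-polytopes with almost factorially many facets.

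**Theorem 5.** *Fix an integer $L\ge3$. If $D\le n^L$ and $n^{1/L}\le\log k\le(1-\varepsilon)n$, then*
$$V_D(n,k)\ge\left(\frac12-\frac7L-o(1)\right)W\log(nD^2\log k).$$

*Proof.* A block will now be an array with $L$ rows and $s$ columns. A state walks through each block, and at every step it picks an unused position and a value in each row. There are almost $(sR)^L$ choices per step, enough to fit almost $L\log(sR)$ labels. The whole walk is encoded by one number per array entry. Many states arrive at the same place, so we keep a queue of label strings there and let each successful arrival serve one of them.

Put $\eta=1/L$ and
$$s=\lfloor(\log k)^{1-\eta}\rfloor,\qquad T=\lceil(1-\eta)s\rceil,\qquad B=\left\lfloor\frac n{(L+9)s}\right\rfloor,$$
$$\rho=\left\lfloor\frac{\sqrt B}{\log n}\right\rfloor,\qquad R=D\rho-1.$$
For large $n$ we have $n^{\eta/2}\le s\le n^{1-\eta}$. Hence $B$ and $\rho$ tend to infinity, and $sR=\Theta(D\sqrt{ns}/\log n)$.

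A *move* is an element of $([s]\times[R])^L$, that is, a position and a value for each row. Index the moves by $[H]$, where $H=(sR)^L$. Apply Proposition 3 with a prime $P$ between $\log^2n$ and $2\log^2n$. Then
$$q=\left(\tfrac L2-o(1)\right)\log(nD^2s)=O(\log n),\qquad\Delta=o(H).\tag{3}$$

A *route* is a sequence of moves, one for each *level* $\tau=0,\dots,T-1$, in which no row uses a position twice. We encode it by $c\in\mathbb Z^{L\times s}$. If the move at level $\tau$ has position $i$ and value $y$ in row $l$, then $c_{l,i}=R\tau+y$. Entries that are never used equal $RT+1$.

The *view* $\phi_\tau(c)$ is the unique point of $\{0,\dots,R+1\}^{L\times s}$ nearest to $c-R\tau\mathbf 1$. In each row it has entry $0$ at the positions used before level $\tau$, the current value at the current position, and $R+1$ elsewhere. Thus a view $v$ determines the current move, which we call $u(v)$. The number of views at level $\tau$ is
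$$N_\tau=\left(\binom s\tau(s-\tau)R\right)^L\le(2^ssR)^L.$$
If each move is chosen uniformly among those permitted, then by symmetry the view at each level is uniformly distributed.

Let $K=n^2(2^ssR)^L$ and $\kappa=\lfloor\log K\rfloor$. Then $\kappa=O(s)=o(\log k)$, so $K=o(k)$. For each level choose an integer $0\le\ell_\tau\le\kappa$ such that
$$\mu_\tau=\frac K{2^{\ell_\tau}N_\tau}\in[n^2,2n^2),$$
and put $M_\tau=\lfloor(1-2\eta)\mu_\tau\rfloor$. A state consists of

- an address $a\in\{0,1\}^\kappa$;
- strings $z_0,\dots,z_{T-1}\in\{0,1\}^{qP}$;
- a route $c_b$ for each block $b\in[B]$;
- a ticket $j_{b,\tau}\in\{0,\dots,M_\tau\}$ for each block and level.

A *site* is a tuple $(b,\tau,\alpha,v)$, where $\alpha\in\{0,1\}^{\ell_\tau}$ and $v$ is a view at level $\tau$. A state *visits* this site if $a$ begins with $\alpha$ and $\phi_\tau(c_b)=v$. For each site, each $j\in[M_\tau]$, and each $e\in J(u(v))$ we introduce the test
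$$\begin{aligned}\Phi={}&\Big(\|c_b-R\tau\mathbf 1-v\|^2-\|c_b-R\tau\mathbf 1-\phi_\tau(c_b)\|^2\Big)\\&+\sum_{r\le\ell_\tau}|a_r-\alpha_r|+(j_{b,\tau}-j)^2+\big(1-z_\tau(e)\big).\end{aligned}\tag{4}$$
The number of tests is
$$m=Bq\sum_{\tau<T}2^{\ell_\tau}N_\tau M_\tau=(1-2\eta-o(1))\,BTKq.\tag{5}$$

**Claim (i).** *A state passes (4) if and only if it visits the site, $j_{b,\tau}=j$, and $z_\tau(e)=1$.*

All four summands are nonnegative. They vanish together exactly under these conditions.

**Claim (ii).** *The system is $(d,h)$-representable with $d\le(L+8)Bs+o(n)$ and $h=o(n)$.*

Expanding the squares gives
$$\begin{aligned}\Phi={}&G_{b,\tau}+\sum_{l,i}v_{l,i}(-2c_{b,l,i})+j\,(-2j_{b,\tau})\\&+\big(\|v\|^2+2R\tau\,\mathbf 1\cdot v+j^2\big)+\sum_{r\le\ell_\tau}|a_r-\alpha_r|+\big(1-z_\tau(e)\big),\end{aligned}$$
where $G_{b,\tau}$ is a function of the state that does not depend on $\alpha,v,j,e$. We treat the terms in order.

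The functions $G_{b,\tau}$ are at most $Bs$ generators, and each test uses one.

For each of the $Ls$ pairs $(l,i)$, apply Proposition 2 to the $B$ functions $-2c_{b,l,i}$. The required coefficients are at most $R+1=D\rho$. This takes $LsB+O(n/\log n)$ generators, of which each test uses $O(n/\log n)$.

Let $\beta=\lfloor n^{1/3}\rfloor$. Since $j<2n^2<\beta^7$, the number $j$ has at most seven digits in base $\beta$. For $r=0,\dots,6$, apply Proposition 2, with $\beta$ in place of $\rho$, to the $BT=\Theta(n)$ functions $-2\beta^rj_{b,\tau}$. This takes at most $7Bs+O(n^{5/6})$ generators, of which each test uses $O(n^{5/6})$.

The constant term is a nonnegative integer of size $n^{O(1)}$, so $O(\log n)$ powers of two suffice for it. For the last two terms we take all functions $a_r$, $1-a_r$, and $1-z_\tau(e)$. Their number is $2\kappa+TqP=O(s\log^3n)=o(n)$. This proves Claim (ii).

**Claim (iii).** *The system is $K$-shatterable.*

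Fix a labeling. At every site, put the tickets $1,\dots,M_\tau$ in a queue. The labels of the $q$ tests belonging to a ticket form its *demand*, a string in $\{0,1\}^{J(u(v))}$.

We generate $K$ states one after another. For a new state, draw $a,z_0,\dots,z_{T-1}$ independently and uniformly. In each block $b$, build the route level by level. At level $\tau$, the set $U$ of permitted moves has size
$$|U|=((s-\tau)R)^L\ge\eta^LH.$$
Together with the address and the earlier moves, each $u\in U$ determines a site. Let $y_u$ be the demand of the first unserved ticket there, or the zero string if the queue is empty.

Condition on the earlier states, the address, and the earlier moves in this block. The string $z_\tau$ is still uniform, so we may use it to make the selection of Proposition 3. We discard a selected move with a suitable probability, depending on the move, so that each $u\in U$ is selected and kept with probability exactly $1/(|U|+\Delta)$. There are then two cases.

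- If a move is kept, the state takes it, and we call the visit *successful*. The state serves the first unserved ticket of the site by setting $j_{b,\tau}$ to its number. If there is none, it sets $j_{b,\tau}=0$.
- Otherwise the state takes a uniformly random move from $U$ and sets $j_{b,\tau}=0$.

Every permitted move is taken with the same conditional probability. So the route in block $b$ is uniform and independent of the address. Given the earlier states, the probability of a successful visit to a specified site of level $\tau$ is therefore exactly
$$\frac1{2^{\ell_\tau}N_\tau}\cdot\frac{|U|}{|U|+\Delta},$$
a number that depends only on $\tau$. Hence the number of successful visits to this site is binomially distributed. By (3), its mean is at least $(1-\eta)\mu_\tau$ for large $n$. By Chernoff's bound, it is smaller than $M_\tau$ with probability $\exp(-\Omega(n^2))$.

There are at most $BTK=2^{o(n)}$ sites. A union bound, which needs no independence between blocks, shows that with positive probability every ticket is served. Each ticket is then served by exactly one state, and the string of this state agrees with the demand. By Claim (i), the tests passed are exactly those labeled 1. This proves Claim (iii).

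Since $(L+8)Bs\le\frac{L+8}{L+9}n$, we have $d+h\le n$ for large $n$. Proposition 1, (3), and (5) give
$$V_D(n,k)\ge(1-2\eta)(1-\eta)\frac L{L+9}\left(\tfrac12-o(1)\right)W\log(nD^2s).$$
Finally, $\log(nD^2s)\ge(1-\eta-o(1))\log(nD^2\log k)$ and $(1-2\eta)(1-\eta)^2\frac L{L+9}\ge1-\frac{13}L$. $\square$

The two theorems combine to give the left-hand side of (1).

**Corollary 6.** *If $k\le2^{(1-\varepsilon)n}$ and $\log D\le n^{1/6}$, then*
$$V_D(n,k)\ge\left(\tfrac12-o(1)\right)W\log\min\{k,\;nD^2\log k\}.$$

*Proof.* Fix $L\ge3$. If $D\le n^L$ and $\log k\ge n^{1/L}$, use Theorem 5. Otherwise $\log\log k\le\frac1L\log(nD^2)$, which implies
$$\log\min\{k,nD^2\log k\}\le\left(1+\tfrac1L\right)\log\min\{k,nD^2\},$$
and we use Theorem 4. Since $L$ is arbitrary, the bound follows. $\square$

The networks in Proposition 1 need only one common width and positive weights $w_1,\dots,w_k$. The dichotomies are induced by unions of balls, so Corollary 6 also holds for the binary RBF, center-surround, and difference-of-Gaussians networks of Schmitt (2002).

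## 4 Upper Bounds and Exact Asymptotics

### 4.1 The Upper Bound

On integer inputs, the output of a network is a polynomial in the exponentials of suitable parameters. This is the starting point of Bartlett and Williamson (1996). To obtain the correct constant, we measure these polynomials by the volume of their Newton polytope instead of their degree.

We use the following theorem of Carl and Pajor (1988) and Gluskin (1989). There is an absolute constant $C\ge1$ such that any $M\ge\nu$ vectors $a_1,\dots,a_M\in\mathbb R^\nu$ of Euclidean norm at most $r$ satisfy
$$\operatorname{vol}\big(\operatorname{conv}\{\pm a_1,\dots,\pm a_M\}\big)^{1/\nu}\le\frac{Cr\sqrt{\log(1+M/\nu)}}\nu.\tag{6}$$

**Theorem 7.** *Let $n\ge4$, $k\ge2$, and $D\ge1$, and put $A=nD^2\log k$. Then*
$$V_D(n,k)\le W\left(\frac12\log A+\frac{\log D}n+O(\log\log A)\right),$$
*with an absolute implied constant. The same bound holds for the pseudo dimension.*

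*Proof.* Suppose that $m\ge W$ pairs $(x_j,y_j)$, with $x_j\in\{0,\dots,D\}^n$, are shattered. Increasing $w_0$ slightly and then perturbing the weights, we may assume that all $w_i$ and all differences $f(x_j)-y_j$ are nonzero.

Put $\nu=n+2$ and $\hat x=(1,x,\|x\|^2)\in\mathbb Z^\nu$. Each weighted Gaussian has the form $\pm\exp(\theta_i\cdot\hat x)$ with $\theta_i\in\mathbb R^\nu$. Take as variables $t_0=|w_0|$ and the exponentials of the entries of the $\theta_i$. Then
$$f(x_j)-y_j=-y_j\pm t_0+\sum_{i=1}^k\pm\,t_i^{\hat x_j}.\tag{7}$$
For each of the $2^{k+1}$ choices of signs, these are $m$ polynomials in $W$ positive variables.

Let $Q\subseteq\mathbb R^\nu$ be the convex hull of the vectors $\pm\hat x_j$ and of the standard basis vectors and their negatives. Let $\|\cdot\|_Q$ be the norm with unit ball $Q$. All exponents in (7) lie in the lattice polytope
$$\Pi=\Big\{(\xi_0,\xi_1,\dots,\xi_k)\in\mathbb R\times(\mathbb R^\nu)^k:\ |\xi_0|+\sum_{i=1}^k\|\xi_i\|_Q\le1\Big\}.$$
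For any norm on $\mathbb R^N$, the integral of $e^{-\|\xi\|}$ is $N!$ times the volume of the unit ball. Hence
$$W!\operatorname{vol}\Pi=2\,(\nu!\operatorname{vol}Q)^k.$$
After dividing the last coordinate by $nD$, all vectors generating $Q$ have norm at most $D\sqrt\nu$. So (6) gives
$$\nu!\operatorname{vol}Q\le nD\left(CD\sqrt{\nu\log(2+m/\nu)}\right)^\nu.$$
By Theorem 11 in the appendix,
$$2^m\le2^{k+1}\left(\frac{8em}W\right)^WW!\operatorname{vol}\Pi.$$

Write $u=m/W\ge1$. Then $\log(2+m/\nu)\le\log(3uk)\le3u\log k$. Taking $W$-th roots, we obtain
$$2^u\le C'\,u^{3/2}D^{1/n}\sqrt A$$
for an absolute constant $C'$. This first shows $u=O(\log A)$. Substituting that estimate on the right-hand side proves the theorem. $\square$

Since $\log D\le\log A$, the bound equals $(\frac12+o(1))W\log A$ as $n\to\infty$. This is the right-hand side of (1).

### 4.2 The Leading Constant

**Theorem 8.** *Let $n\to\infty$ with $\log D\le n^{1/6}$ and $nD^2\le k\le2^{(1-\varepsilon)n}$. Then the VC dimension and the pseudo dimension of the Gaussian RBF network on $\{0,\dots,D\}^n$ both equal*
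$$\left(\tfrac12+o(1)\right)W\log(nD^2\log k).$$

*Proof.* From $nD^2\le k$ we get $\log(nD^2\log k)\le(1+o(1))\log k$. Hence the bounds of Corollary 6 and Theorem 7 agree up to a factor $1+o(1)$. $\square$

We can now answer Schmitt's question about Boolean vectors.

**Corollary 9.** *Let $n,k\to\infty$ with $k\le2^{(1-\varepsilon)n}$.*

1. *If $k\le n$, then $V_1(n,k)\ge(\frac12-o(1))W\log k$.*
2. *If $k\ge n$, then $V_1(n,k)=(\frac12+o(1))W\log(n\log k)$.*
3. *The bound $V_1(n,k)=\Omega(W\log k)$ holds if and only if $\log k=O(\log n)$.*

*Proof.* The first two statements are Corollary 6 and Theorem 8 with $D=1$. They imply the third, because $\log n\le\log(n\log k)\le2\log n$. $\square$

For instance, the number of shattered Boolean points per parameter is asymptotic to $\frac12\log n$ for all polynomial $k\ge n$. For $k=2^{n^\gamma}$ with fixed $0<\gamma<1$, it is asymptotic to $\frac{1+\gamma}2\log n$.

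### 4.3 Networks with Few Hidden Nodes

Theorem 7 does not give $O(W\log k)$ when $k=n^{o(1)}$. The next result shows that such a bound for Boolean inputs would settle the order of growth for real inputs as well.

**Proposition 10.** *For all $d,k\ge1$,*
$$V_{\mathbb R}(d,k)\le(d+2)\limsup_{n\to\infty}\frac{V_1(n,2k+2)}n.$$

*Proof.* Let $S\subseteq\mathbb R^d$ be shattered by networks whose outputs on $S$ are nonzero. After a perturbation, a translation, and a dilation, $S$ has nonnegative integer coordinates. With $\hat x$ as above, every dichotomy is given by the sign of
$$\sum_{i=1}^{2k+2}(-1)^i\exp(\theta_i\cdot\hat x).$$
Indeed, at most $k+1$ terms of either sign are needed, and the remaining terms can be made negligible.

Let the integer $\rho$ bound all entries of the vectors $\hat x$, and let $B\ge\rho^2$. Take as states all tuples $\omega=(\theta^{(1)},\dots,\theta^{(B)})$ of vectors in $\mathbb R^{d+2}$. Apply Proposition 2 with $D=1$ to each of the $d+2$ coordinates. After padding with zero functions, this gives a vector $F$ of $n=\lfloor(d+2)(B+2\rho\sqrt B)\rfloor$ generators. It also gives, for every $x\in S$ and $b\in[B]$, a Boolean vector $x^{(b)}$ with
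$$F(\omega)\cdot x^{(b)}=\theta^{(b)}\cdot\hat x.$$

On the Boolean cube, $\exp(a\cdot x)$ is a positive multiple of the Gaussian with width 1 and center $(\mathbf 1+a)/2$. So $2k+2$ Gaussian neurons can induce independently chosen dichotomies on the $B$ copies of $S$. Thus $V_1(n,2k+2)\ge B|S|$. Now let $B\to\infty$. $\square$

## 5 Conclusions

The superlinear VC dimension of Gaussian RBF networks does not depend on precise inputs. For networks of polynomial size, the order $W\log k$ is reached on the Boolean cube. Once $k\ge nD^2$, the number of shattered points per parameter is asymptotic to $\log(D\sqrt{n\log k})$ in the range of Theorem 8. In this range, unions of balls already attain the leading term, so individual widths and cancellation between neurons add only lower-order terms.

Three questions remain. For $k<nD^2$ we do not know the leading constant. Our lower bounds do not cover $k=2^{n-o(n)}$. Finally, the gap for real inputs is still open. By Proposition 10, it would be closed by an upper bound $O(W\log k)$ for Boolean inputs and few hidden nodes.

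## Appendix: Sign Patterns and the Volume of the Newton Polytope

The following is a version of the bound of Warren (1968) with a volume in place of the degree. Rojas (2000) gives related bounds on numbers of connected components. We include a proof because we need the factor $(m/N)^N$.

We use the theorem of Kushnirenko (1976) and Bernstein (1975): a system of $r$ Laurent polynomials in $r$ variables, with exponents in a lattice polytope $\Gamma$, has at most $r!\operatorname{vol}\Gamma$ isolated zeros in $(\mathbb C\setminus\{0\})^r$.

**Theorem 11.** *Let $\Pi\subseteq\mathbb R^N$ be a lattice polytope containing the standard basis vectors and their negatives. Let $g_1,\dots,g_m$, with $m\ge N$, be real Laurent polynomials with exponents in $\Pi$. The number of sign vectors in $\{-1,1\}^m$ that they take on $\mathbb R_{>0}^N$ is at most*
$$\left(\frac{8em}N\right)^NN!\operatorname{vol}\Pi.$$

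*Proof.* Choose a witness point for each sign vector. For $I\subseteq[m]$ let
$$Z_I=\{t\in\mathbb R_{>0}^N:g_j(t)=0\text{ for all }j\in I\}.$$
By Sard's theorem, we can subtract small constants from the $g_j$ so that the witnesses keep their signs and, for every $I$, the gradients of the $g_j$, $j\in I$, are independent on $Z_I$. The exponents remain in $\Pi$ because $0\in\Pi$. Each $Z_I$ is now a manifold, and it is empty if $|I|>N$.

For almost every $\lambda\in\mathbb R_{>0}^N$, the function
$$\psi(t)=\sum_{l=1}^N\left(t_l^{-1}+\lambda_lt_l\right)$$
has only nondegenerate critical points on every $Z_I$ (Guillemin and Pollack, 1974, Section 1.7). Fix such a $\lambda$. The sublevel sets of $\psi$ are compact subsets of the open orthant.

For each attained sign vector $\sigma$, let $t$ minimize $\psi$ on the nonempty set $\{t:\sigma_jg_j(t)\ge0\text{ for all }j\}$, and let $I=\{j:g_j(t)=0\}$. Near $t$, the manifold $Z_I$ lies in this set. So $t$ is a critical point of $\psi$ on $Z_I$. The pair $(I,t)$ determines $\sigma$ outside $I$, and hence arises from at most $2^{|I|}\le2^N$ sign vectors.

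Let $|I|=s\le N$. A critical point on $Z_I$, together with its Lagrange multipliers $\mu_j$, solves
$$g_j(t)=0\quad(j\in I),\qquad t_l\frac\partial{\partial t_l}\Big(\psi+\sum_{j\in I}\mu_jg_j\Big)=0\quad(l\in[N]).$$
The gradients are independent and the critical point is nondegenerate. Therefore the Jacobian of this system is nonsingular at the solution, which is thus isolated over $\mathbb C$. There are at most countably many such solutions, so after a generic translation of the $\mu_j$ none has a zero coordinate.

All exponents of the system lie in $\Pi\times\Sigma_s$, where $\Sigma_s$ is the standard simplex of volume $1/s!$. The number of critical points on $Z_I$ is therefore at most
$$\frac{(N+s)!}{s!}\operatorname{vol}\Pi=\binom{N+s}sN!\operatorname{vol}\Pi\le4^NN!\operatorname{vol}\Pi.$$
There are at most $\sum_{s\le N}\binom ms\le(em/N)^N$ sets $I$ to consider. Multiplying the three bounds proves the theorem. $\square$
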